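# The Limits of Efficient Partition Design for Watermarking Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Correlated Channel (CC) watermark of Tsur et al. couples a $k$-valued secret key with a random partition of the vocabulary. If no token has probability above $\lambda$, its worst-case miss probability at false-alarm level $1/k$ is $\sqrt{(k-1)\lambda/(2\pi)}+O(\lambda)$. We ask how much a designer gains by knowing the language model, given as an explicit list of next-token distributions, when the detector still does not know which one was used. For fixed $k$ and $\lambda\to0$ the answer is sharp. Suppose that some partition has miss probability zero in every context. A semidefinite program then lowers the CC bound by the fraction
$$\frac{1+o(1)}{2(k-1)\ln(1/\lambda)}.$$
Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time design can guarantee more at this false-alarm level, whatever its detector and coupling. Distorting the text does not help if the distortion is added to the miss probability. Under the Unique Games Conjecture, we also find the optimal gain when the best partition is imperfect. Under the same conjecture, when $1/\lambda$ is a multiple of $k$, the CC formula cannot be improved by any constant, even on models that admit a miss probability arbitrarily close to $\lambda(1-1/k)$.

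## 1 Introduction

A large language model (LLM) maps a context to a distribution $Q$ over the next token. A watermark makes the sampled token depend on a secret key, so that a detector holding the key can recognize it [2]. The detector usually sees neither the context nor $Q$.

Tsur et al. [1] study this problem for a single token and a key $S$ uniform on $k$ values. Their CC watermark has two steps:

1. *Generation:* Publish a partition $b$ of the vocabulary into $k$ classes. Draw $X\sim Q$, coupled with $S$ so that $b(X)=S$ is as likely as possible.
2. *Detection:* Declare the token watermarked if $b(X)=S$.

The false-alarm probability is $1/k$. The miss probability is the total variation (TV) distance between the class masses under $Q$ and the uniform distribution. Everything therefore depends on how well $b$ balances $Q$. A main result of [1] is that a random balanced partition is max-min optimal over all $Q$ with $\|Q\|_\infty\le\lambda$.

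That result guards against every distribution with the given min-entropy. A provider, however, knows its own model and only has to balance the distributions that this model produces. It could, for instance, separate tokens that often compete. For some models a single partition balances every context. CC then never misses, and it matches the best zero-perception test that knows $Q$ [1, Theorem 1]. We show that, in the worst case, almost none of this gain can be reached in polynomial time.

### 1.1 Main Contributions

Fix $k\ge2$ and write
$$H=\ln\frac1\lambda,\qquad \beta_0(\lambda)=\sqrt{\frac{(k-1)\lambda}{2\pi}}.$$
Here $H$ is the min-entropy bound in nats. The worst-case miss probability of a random partition is $\beta_0(\lambda)+O(\lambda)$.

Theorem 1 is a lower bound for every sufficiently small fixed $\lambda$. It is NP-hard to distinguish models with a perfect partition from models on which every scheme of level $1/k$ has miss probability plus TV distortion at least
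$$\beta_0(\lambda)\left(1-\frac{1+\varepsilon}{2(k-1)H}\right).$$
The proof uses no conjecture, and the perfect partition balances every context exactly.

Theorem 2 gives a distortion-free scheme that matches this bound on models with a perfect partition, including the constant in the correction term. Corollary 1 combines the two results.

Theorem 3 assumes the Unique Games Conjecture (UGC) and treats imperfect partitions. Suppose the best average miss probability is at most $\theta\lambda(1-1/k)$, with $\theta\in(0,1]$. The optimal efficient gain is then $(1-\theta+o(1))/(2(k-1)H)$. Theorem 3 also gives a non-asymptotic statement when $1/\lambda$ is a multiple of $k$.

All of these results concern worst-case guarantees over models. A particular LLM may be easier to partition.

**Related Work.** Information-theoretic limits of watermarking are studied in [1, 4, 5]. The follow-up [3] optimizes general scores, again over a whole min-entropy class. On the practical side, WatME [6] splits synonyms between lists. SSG [7] balances the partition using the current logits, and so needs the prompt for its best detection.

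Balancing many distributions at once is a discrepancy problem. The closest lower bound we know is due to Charikar, Newman and Nikolov [8]. They show that it is NP-hard to distinguish discrepancy zero from $\Omega(\sqrt n)$ for $O(n)$ sets on $n$ points. Bhattiprolu, Guruswami and Lee [9] study the fraction of monochromatic edges under low-discrepancy promises. We need the average imbalance of sets of fixed size, and we determine both its leading constant and its first correction.

Several of our tools are borrowed:

- The reduction starts from Smooth Label Cover [10], and its decoding step follows [10, 12].
- The Gaussian-tail bound on the linear part of a bounded function follows an idea of Khot and O'Donnell [13].
- The algorithm uses truncated linear rounding [14, 15].
- The reduction for Theorem 3 adapts those of Austrin and Mossel [16] and Austrin and Håstad [17].

What we add to the reduction is an exactly balanced consistency test whose queries are all uniformly distributed. It yields the sharp constant with perfect completeness and without the UGC. This lets us answer the question that follows the one in [1]: *how much of the benefit of knowing the model can an efficient designer collect?*

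## 2 One-Shot Watermarking of a Known Model

### 2.1 Problem Setting

Let $p=1/k$. Constants in $O(\cdot)$ may depend on $k$ and on a fixed accuracy parameter. Asymptotic statements refer to $\lambda\to0$. In complexity statements, $k$ and $\lambda$ are constants and the model is the input.

**Definition 1 (Model).** A *$\lambda$-model* is a finite list of distributions $Q$ on a vocabulary $\mathcal X$, called *contexts*, each with $\|Q\|_\infty\le\lambda$, together with a prior $\nu$ of full support on the list. All probabilities are rational. The model is *perfect* if some partition $b:\mathcal X\to\mathbb Z_k$ satisfies $Q(b^{-1}(s))=p$ for every context $Q$ and every $s$.

As in [1], Alice generates the token, Bob holds the key, and Charlie does not.

**Definition 2 (Scheme).** A *scheme* has public randomness $W$ and a secret key $S$ uniform on $\mathbb Z_k$. These are independent of each other and of $Q\sim\nu$. The value of $W$ determines acceptance sets $A_s\subseteq\mathcal X$ for $s\in\mathbb Z_k$. Alice draws $X$ from any distribution depending on $(Q,S,W)$. Bob declares "watermarked" if $X\in A_S$.

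The whole scheme may depend on the model. The acceptance sets may overlap. Any private coins of Bob can be included in $W$.

### 2.2 A Detection-Perception Perspective

Let $\bar Q$ be the law of $X$ given $(Q,W)$. The false-alarm probability, miss probability and distortion are
$$\alpha=\mathbb E\,Q(A_S),\qquad \beta=\Pr[X\notin A_S],\qquad \delta=\mathbb E\,\mathsf{TV}(\bar Q,Q).$$
With equal priors, the detection and perception probabilities of [1] are $R_d=1-(\alpha+\beta)/2$ and $R_p=(1+\delta)/2$.

We combine the three quantities into one loss, and define the imbalance of a set $A\subseteq\mathcal X$:
$$\mathcal L=\beta+\delta+\frac{k\alpha-1}{2},\qquad \operatorname{disc}(A)=\mathbb E_{Q\sim\nu}\,|Q(A)-p|.$$

**Proposition 1.** *Every scheme satisfies*
$$\beta+\delta\ge\mathbb E\sum_s\big(p-Q(A_s)\big)_+\qquad\text{and}\qquad \mathcal L\ge\frac12\,\mathbb E_W\sum_s\operatorname{disc}(A_s).\tag{1}$$
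*The CC watermark with a partition $b$ has $\alpha=p$, $\delta=0$, and miss probability*
$$\beta(b)=\frac12\sum_s\operatorname{disc}\big(b^{-1}(s)\big).$$

When $\alpha\le1/k$, a lower bound on $\mathcal L$ is a lower bound on $\beta+\delta$. When $k=2$, we have $R_d-R_p=\frac14-\frac12\mathcal L$. In that case a bound on $\mathcal L$ constrains the whole detection-perception region, with no restriction on $\alpha$.

### 2.3 Characterizing the Limit of Efficient Design

**Theorem 1 (Hardness of beating a random partition).** *Fix $k\ge2$ and $\varepsilon>0$. For every sufficiently small fixed $\lambda>0$, it is NP-hard to distinguish between the following cases for a $\lambda$-model.*

- *YES: The model is perfect.*
- *NO: Every $A\subseteq\mathcal X$ satisfies*
$$\operatorname{disc}(A)\ge\frac2k\,\beta_0(\lambda)\left(1-\frac{1+\varepsilon}{2(k-1)H}\right).\tag{2}$$

*In the NO case, every scheme has $\mathcal L\ge\beta_0(\lambda)\big(1-\frac{1+\varepsilon}{2(k-1)H}\big)$. The hardness holds even if every context is uniform on $t$ tokens, where $t$ is the least multiple of $k$ with $t\ge1/\lambda$.*

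The following intuition explains the constant. Suppose token $x$ joins a class with probability $p+h_x$. The biases $h_x$ reduce the variance of the class mass by the fraction $\mathbb Eh^2/(p(1-p))$. To be useful, they must cancel within each context to accuracy about $\sqrt\lambda$. On hard instances, this forces them to have Gaussian tails.

Since $p+h_x$ cannot be negative, a Gaussian bias may fall below $-p$ only with probability about $\sqrt\lambda$. Its variance is therefore at most about $p^2/H$. The variance of the class mass falls by the fraction $1/((k-1)H)$, and its standard deviation by half as much.

## 3 A Model-Aware Watermarking Scheme

### 3.1 Optimizing the Partition

We keep the coupling and the detector of CC and change only the law of the partition. Consider the following semidefinite program, with one vector $u_{x,s}$ for each token $x$ and key $s$:
$$\min\ \mathbb E_{Q\sim\nu}\,\frac1k\sum_s\Big\|\sum_xQ(x)u_{x,s}\Big\|^2\quad\text{s.t.}\quad\|u_{x,s}\|=1,\quad\sum_su_{x,s}=0.\tag{3}$$

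> **Algorithm 1: CC with a model-aware partition**
>
> 1. Solve (3) to additive accuracy $\lambda^2\min_Q\nu(Q)$. Set $T=\sqrt{H+4\ln H}$.
> 2. Draw a standard Gaussian vector $g$. Set $Z_{x,s}=\langle g,u_{x,s}\rangle$ and
> $$h_{x,s}=\frac pT\,Z_{x,s}\,\mathbf 1\Big\{\max_{s'}|Z_{x,s'}|\le T\Big\}.$$
> 3. Independently for each token $x$, set $b(x)=s$ with probability $p+h_{x,s}$.
> 4. Publish $b$ and run the CC watermark of [1].

Step 3 is valid because $|h_{x,s}|\le p$ and $\sum_sh_{x,s}=0$. As usual, real numbers are computed to polynomially many bits, and the resulting errors are absorbed in the bounds below.

### 3.2 Theoretical Analysis of the Scheme

**Theorem 2 (Matching scheme).** *Fix $k\ge2$ and a sufficiently small $\lambda$, and let $\theta\in[0,1]$. Suppose a $\lambda$-model has a partition with $\beta(b)\le\theta\lambda(1-1/k)$. Then Algorithm 1 runs in polynomial time and achieves $\alpha=1/k$, $\delta=0$ and*
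$$\beta\le\beta_0(\lambda)\left(1-\frac{1-\theta}{2(k-1)H}+O\big(H^{-5/4}\big)\right).\tag{4}$$
*If the model is perfect, then (4) holds with $\theta=0$ for every context separately.*

A *design algorithm* is a randomized polynomial-time algorithm that reads a model and prints $k$ acceptance sets. Its coins serve as $W$. We place no computational restriction on Alice's sampler. Let $\beta_{\rm eff}(\lambda)$ be the infimum of the bounds on $\beta+\delta$ that a design algorithm can guarantee, with $\alpha\le1/k$, on all perfect $\lambda$-models.

**Corollary 1.** *If $\mathsf{NP}\ne\mathsf{RP}$, then for each fixed $k\ge2$, as $\lambda\to0$,*
$$\beta_{\rm eff}(\lambda)=\beta_0(\lambda)\left(1-\frac{1+o(1)}{2(k-1)\ln(1/\lambda)}\right).$$

With unlimited computation, the same quantity is zero. The lower bound holds on average over contexts and the upper bound holds in each context. Hence Corollary 1 also holds for the worst-context criterion of [1].

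**Remark 1 (Average discrepancy).** Take $k=2$ and $\lambda=1/t$ with $t$ even. Consider a weighted $t$-uniform hypergraph that has a $\pm1$ coloring in which every edge sums to zero. If $\mathsf{NP}\neq\mathsf{RP}$, the smallest average absolute edge sum that can be guaranteed in polynomial time is
$$\sqrt{\frac{2t}{\pi}}\left(1-\frac{1+o(1)}{2\ln t}\right).$$

## 4 Models Without a Perfect Partition

The gain in (4) disappears at $\theta=1$. Under the UGC, this is unavoidable. Define
$$\beta_{\rm CC}(t)=\frac k2\,\mathbb E\left|\frac{\mathrm{Bin}(t,p)}{t}-p\right|.$$
This is the miss probability in the formula of [1, Theorem 4] at $\lambda=1/t$. That formula reads $\tilde R_d^\star=1-\frac1{2k}-\frac12\beta_{\rm CC}(t)$.

**Theorem 3 (Imperfect partitions).** *Assume the UGC. Fix $k\ge2$ and $\varepsilon>0$.*

*(a) Let $t\ge3$ be a multiple of $k$, and let $\lambda=1/t$. It is NP-hard to distinguish between:*

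- *$\lambda$-models with a partition satisfying $\beta(b)\le\lambda(1-1/k)+\varepsilon$;*
- *$\lambda$-models on which every scheme with $\alpha\le1/k$ has $\beta+\delta\ge\beta_{\rm CC}(t)-\varepsilon$.*

*(b) Fix $\theta\in(0,1]$. For every sufficiently small fixed $\lambda$, it is NP-hard to distinguish between:*

- *$\lambda$-models with a partition satisfying $\beta(b)\le\theta\lambda(1-1/k)$;*
- *$\lambda$-models on which every scheme has $\mathcal L\ge\beta_0(\lambda)\big(1-\frac{1-\theta+\varepsilon}{2(k-1)H}\big)$.*

Part (b) matches Theorem 2 at every $\theta\in(0,1]$. Part (a) needs no limit in $\lambda$. For example, take $k=2$ and $\lambda=1/10$. A random partition has miss probability $63/512\approx0.123$. Under the UGC, improving on this by any constant is NP-hard, even when a partition with miss probability about $0.05$ exists.

## 5 Conclusion

Random partitions were known to be max-min optimal for CC when the designer knows only the min-entropy. We have shown that, for fixed $k$ and small $\lambda$, their guarantee remains nearly optimal for an efficient designer who knows the entire model, unless $\mathsf{NP}=\mathsf{RP}$. On perfect models, the remaining room for improvement at level $1/k$ is the fraction $(1+o(1))/(2(k-1)H)$, and Algorithm 1 attains it.

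The threshold on $\lambda$ in Theorem 1 is not explicit, and the hard models are synthetic. Our results do not cover keys whose size grows with $1/\lambda$, or the low-entropy regime $\lambda\ge1/2$. It would also be useful to identify structure in real LLMs that makes good partitions easy to find.

## A Proofs of Theoretical Results

### A.1 Preliminaries

**Fact 1 (Smooth Label Cover [10]; see [11, Theorem 2.2]).** There is an absolute constant $c_0>0$ such that, for all integers $J,K\ge1$, there are $N,N'$ for which the following problem is NP-hard.

The input is a regular graph $(V,E)$ with a map $\pi_{e,v}:[N]\to[N']$ for each edge $e$ and endpoint $v$. The maps have two properties:

- Every preimage $\pi_{e,v}^{-1}(j)$ has size at most $4^K$.
- For each $v$ and $i\ne i'$, we have $\Pr_{e\ni v}[\pi_{e,v}(i)=\pi_{e,v}(i')]\le1/J$.

A labeling $\ell:V\to[N]$ satisfies $e=\{v,w\}$ if $\pi_{e,v}(\ell(v))=\pi_{e,w}(\ell(w))$. The task is to distinguish instances where some labeling satisfies every edge from instances where every labeling satisfies less than a $2^{-c_0K}$ fraction of the edges.

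**Fact 2 (Kolmogorov's lower bound [21, Lemma 8.1]).** For each $\gamma>0$ there are $C,c>0$ with the following property. Let $X_i$ be independent and centered, with $|X_i|\le a$ and total variance $\sigma^2>0$. If $z\ge C$ and $za\le c\sigma$, then
$$\Pr\Big[\sum_iX_i>z\sigma\Big]\ge e^{-(1+\gamma)z^2/2}.$$

Let $G$ be a standard normal variable, and put $\Psi(D,\sigma)=\mathbb E|D+\sigma G|$. This function is 1-Lipschitz, convex and even in $D$, and nondecreasing in $\sigma$. Its second derivative in $D$ is at most $2/(\sqrt{2\pi}\sigma)$. Hence
$$\sqrt{\tfrac2\pi}\,\sigma\le\Psi(D,\sigma)\le\sqrt{\tfrac2\pi}\,\sigma+\min\Big\{|D|,\frac{D^2}{\sqrt{2\pi}\,\sigma}\Big\}.\tag{5}$$

**Lemma 1.** *Let $B_i\sim\mathrm{Ber}(p+h_i)$ be independent. Let $0\le w_i\le w$ with $\sum_iw_i=1$, and set $F=\sum_iw_iB_i$. Define*
$$D=\sum_iw_ih_i,\qquad U=\sum_iw_ih_i^2,\qquad Y=\frac{U-(1-2p)D}{p(1-p)}.$$
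*Then $Y\le1$ and $\operatorname{Var}F\le wp(1-p)(1-Y)$, with equality in the latter if all $w_i=w$. Moreover,*
$$\Big|\,\mathbb E|F-p|-\Psi\big(D,\sqrt{\operatorname{Var}F}\big)\Big|\le w.$$

*Proof.* The first two claims follow from
$$\sum_iw_i(p+h_i)(1-p-h_i)=p(1-p)(1-Y).$$
For independent centered $X_i$ with total variance $\sigma^2>0$, the Wasserstein-1 distance between $\sum_iX_i$ and $\sigma G$ is at most $\sigma^{-2}\sum_i\mathbb E|X_i|^3$ [20]. For $X_i=w_i(B_i-p-h_i)$, this is at most $w$. The case $\sigma=0$ is trivial. ∎

Note that
$$\sqrt{2\lambda p(1-p)/\pi}=\tfrac2k\,\beta_0(\lambda).\tag{6}$$
Taking all $h_i=0$ in Lemma 1 shows that an i.i.d. uniform partition has miss probability at most $\beta_0+O(\lambda)$. The distribution $(\lambda,\dots,\lambda,1-\lambda\lfloor1/\lambda\rfloor)$ attains this value up to $O(\lambda)$.

### A.2 Proof of Proposition 1

Condition on $(Q,W)$. Use a maximal coupling to pass from $X$ to a token $X'\sim Q$ with $\Pr[X\ne X']=\mathsf{TV}(\bar Q,Q)$. For each $s$,
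$$\Pr[S=s,\ X'\in A_s]\le\min\{p,Q(A_s)\}.$$
Therefore
$$\Pr[X\notin A_S]+\mathsf{TV}(\bar Q,Q)\ge\Pr[X'\notin A_S]\ge\sum_s(p-Q(A_s))_+.$$
Averaging gives the first inequality in (1). The second follows from $y_+=(|y|+y)/2$ and $\mathbb E\sum_sQ(A_s)=k\alpha$.

CC uses a maximal coupling of $S$ and $b(X)$ with $X\sim Q$. Its miss probability in context $Q$ is therefore $\frac12\sum_s|Q(b^{-1}(s))-p|$, and its distortion is zero. Each token is accepted by exactly one key, so $\alpha=p$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 The reduction

Choose $\gamma>0$ with $(1+\gamma)^4\le1+\varepsilon/2$. Let $K$ be the least integer with $2^{-c_0K}\le H^{-10}$, and set
$$d=4^K=H^{O(1)},\qquad J=\lceil d^4H^{10}\rceil,\qquad\tau=H^{-2},\qquad\eta=1/\lceil H^2\rceil.$$
Let $t$ be the least multiple of $k$ with $t\ge1/\lambda$. Let $n$ be the largest multiple of $2dk^2$ with $n\le t$. Then $t-n=H^{O(1)}$ and $|n\lambda-1|\le\lambda^{1-o(1)}$.

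Take an instance from Fact 1. A *site* is a pair $(v,x)\in V\times\mathbb Z_k^N$. Each site has its own *cloud* of $n^3$ tokens. The vocabulary consists of all the clouds and $t-n$ padding tokens.

We define two random lists of sites, with repetitions allowed.

**Vertex test ($r=2k$ sites).** Choose $v\in V$ uniformly. Draw an $r\times N$ matrix with independent columns, each a uniformly random arrangement in which every element of $\mathbb Z_k$ appears twice. List $(v,x^1),\dots,(v,x^r)$, where the $x^j$ are the rows.

**Edge test ($r=dk^2$ sites).** For every edge $e$ and endpoint $v$, fix a partition of $[N]$ into $d$ possibly empty layers $I_1,\dots,I_d$, such that $\pi_{e,v}$ is injective on each layer. The bound on preimages makes this possible.

For $y\in\mathbb Z_k^{N'}$, define a random *block* $\mathcal B_{e,v}(y)$ as follows. Draw a fresh uniform $z\in\mathbb Z_k^N$. List the $dk$ sites $(v,x^{a,c})$, for $a\in[d]$ and $c\in\mathbb Z_k$, where
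$$x^{a,c}_i=\begin{cases}y_{\pi_{e,v}(i)},&i\in I_a,\\ z_i+c,&i\notin I_a.\end{cases}$$
The test chooses a uniform edge $e=\{v,w\}$, with its endpoints in a fixed order, and a uniform $y$. It lists
$$\mathcal B_{e,v}(y),\quad\mathcal B_{e,w}(y+\mathbf 1),\quad\dots,\quad\mathcal B_{e,w}(y+(k-1)\mathbf 1).$$
Because the projections are injective on layers, each listed string is uniform on $\mathbb Z_k^N$ given $e$. Each row in the vertex test is uniform as well.

**Contexts.** Run the edge test with probability $\eta$, and the vertex test otherwise. For each of the $r$ listed sites, draw $n/r$ independent uniform tokens from its cloud. Given the list, condition on all $n$ tokens being distinct. Let $Q$ be uniform on these tokens and the padding tokens, and let $\nu$ be the law of $Q$.

This defines a $\lambda$-model. For fixed $\lambda$ it has $O(|V|+|E|)$ tokens and contexts, and it can be written down in polynomial time.

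#### A.3.2 The YES case

Suppose $\ell$ satisfies every edge. Put the cloud of $(v,x)$ in class $x_{\ell(v)}$. Split the padding tokens evenly, which is possible because $k$ divides $t-n$.

In a vertex test, each class contains exactly two listed sites.

For an edge test, let $j=\pi_{e,v}(\ell(v))=\pi_{e,w}(\ell(w))$. In the block $\mathcal B_{e,v}(y)$, the layer containing $\ell(v)$ contributes $k$ sites of class $y_j$. Every other layer contributes one site of each class. The blocks of $w$ behave in the same way, with $y_j$ replaced by $y_j+1,\dots,y_j+k-1$. So every class contains the same number of listed sites.

All listed sites contribute equally many tokens. Hence the model is perfect.

#### A.3.3 The NO case

Fix $A\subseteq\mathcal X$. Let $p+h_v(x)$ be the fraction of the cloud of $(v,x)$ that lies in $A$. Thus $-p\le h_v\le1-p$.

Let $F$ be the fraction of the $n$ sampled tokens that lie in $A$, when we do *not* condition on distinctness. Set $I=\mathbb E|F-p|$. Given the list, a repeated token has probability at most $1/n$. Padding changes the fraction by at most $(t-n)/t$. Hence
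$$|\operatorname{disc}(A)-I|\le\lambda^{1-o(1)}.\tag{7}$$
If $I>\sqrt\lambda$, then (2) follows from (6) and (7). So assume $I\le\sqrt\lambda$.

For a list of sites, let $D$ and $U$ be the averages of $h$ and $h^2$ over the list. Define $Y$ as in Lemma 1. Given the list, $F-p$ has mean $D$, and $|D|\le1$. Jensen's inequality therefore gives
$$\mathbb E_{\rm vertex}D^2\le\mathbb E_{\rm vertex}|D|\le2\sqrt\lambda,\qquad\mathbb E_{\rm edge}D^2\le\sqrt\lambda/\eta.\tag{8}$$

All norms below are $L^2$ norms under the uniform measure. Write the orthogonal Efron–Stein decomposition as $h_v=\sum_{\Gamma\subseteq[N]}h_{v,\Gamma}$. Its degree-one part is
$$L_v(x)=\sum_{i\in[N]}\varphi_{v,i}(x_i),$$
where each $\varphi_{v,i}:\mathbb Z_k\to\mathbb R$ has mean zero. Put
$$\sigma_v^2=\|L_v\|^2=\sum_i\|\varphi_{v,i}\|^2\le1,\qquad\rho_v=\|h_v-L_v\|^2.$$

**Step 1: The biases are nearly linear.** Consider two distinct rows of the vertex test. For every mean-zero $\varphi$,
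$$\mathbb E[\varphi(x^2_i)\mid x^1_i]=-\frac{\varphi(x^1_i)}{r-1}.$$
The columns are independent, so
$$\mathbb E_{\rm vertex}[D^2\mid v]=\frac1r\sum_\Gamma\|h_{v,\Gamma}\|^2\left(1+(r-1)\Big(\frac{-1}{r-1}\Big)^{|\Gamma|}\right).$$
The factor in parentheses vanishes when $|\Gamma|=1$. Otherwise it is at least $1-(r-1)^{-2}\ge8/9$. By (8),
$$\mathbb E_v\,\rho_v=O(\sqrt\lambda).\tag{9}$$

**Step 2: The linear parts agree along edges.** Define
$$\Phi^{e,v}_j=\sum_{i\in\pi_{e,v}^{-1}(j)}\varphi_{v,i},\qquad\Delta_e^2=\sum_j\big\|\Phi^{e,v}_j-\Phi^{e,w}_j\big\|^2.$$
Since $\sum_c\varphi_{v,i}(z_i+c)=0$, the sum of $L_v$ over the block $\mathcal B_{e,v}(y)$ equals $k\sum_j\Phi^{e,v}_j(y_j)$. Also,
$$\sum_{c\ne0}\Phi^{e,w}_j(y_j+c)=-\Phi^{e,w}_j(y_j).$$
So in the edge test,
$$rD=k\sum_j\big(\Phi^{e,v}_j-\Phi^{e,w}_j\big)(y_j)+\sum_{\text{listed }(u,x)}(h_u-L_u)(x).$$
Given $e$, the first term has norm $k\Delta_e$. Every listed string is uniform, so each of the $r$ remaining terms has norm at most $\sqrt{\rho_v+\rho_w}$. Minkowski's inequality with $r=dk^2$ gives
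$$\Delta_e^2\le2d^2k^2\big(\mathbb E_{\rm edge}[D^2\mid e]+\rho_v+\rho_w\big).$$
By (8), (9) and regularity of the graph,
$$\mathbb E_e\,\Delta_e^2\le\lambda^{1/2-o(1)}.\tag{10}$$
This estimate does not depend on the label size $N$, which may be much larger than $1/\lambda$.

**Step 3: Few vertices have a large coefficient.** Call $v$ *heavy* if $\|\varphi_{v,i}\|\ge\tau$ for some $i$. Give each vertex two lists of labels:

- The *long list* holds the labels $i$ with $\|\varphi_{v,i}\|\ge\tau/(4d)$. It has at most $16d^2/\tau^2$ elements.
- The *short list* holds the labels $i$ with $\|\varphi_{v,i}\|\ge\tau/4$. It has at most $16/\tau^2$ elements.

Call an edge *good* if $\Delta_e\le\tau/4$ and each of its projections is injective on the corresponding long list. By smoothness, (10) and Markov's inequality, the fraction of edges that are not good is at most
$$\frac{(16d^2/\tau^2)^2}{J}+\frac{16\,\mathbb E\Delta_e^2}{\tau^2}=O(H^{-2}).$$

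Let $e=\{v,w\}$ be good, and suppose $\|\varphi_{v,i}\|\ge\tau$. Put $j=\pi_{e,v}(i)$. The other labels in $\pi_{e,v}^{-1}(j)$ lie outside the long list, so their norms sum to at most $\tau/4$. Thus $\|\Phi^{e,v}_j\|\ge3\tau/4$, and hence $\|\Phi^{e,w}_j\|\ge\tau/2$.

In $\pi_{e,w}^{-1}(j)$, the labels outside the long list of $w$ contribute norm at most $\tau/4$. At most one label lies in that list. Such a label must therefore exist, and its norm is at least $\tau/4$. So the two short lists contain a pair of labels that satisfies $e$.

Now label each vertex uniformly from its short list, or arbitrarily if that list is empty. Every good edge with a heavy endpoint is satisfied with probability at least $\tau^4/256=H^{-8}/256$. No labeling satisfies an $H^{-10}$ fraction of the edges. Hence good edges with a heavy endpoint form at most a $256H^{-2}$ fraction of $E$. By regularity,
$$\Pr_v[v\text{ is heavy}]=O(H^{-2}).\tag{11}$$

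**Step 4: Most vertices have small variance.** Suppose that $v$ is not heavy and that
$$\sigma_v\ge(1+\gamma)^2p/\sqrt H.\tag{12}$$
Then $|\varphi_{v,i}|\le\sqrt k\,\tau$ pointwise. Apply Fact 2 to $-L_v$, with $a=\sqrt k\,\tau$ and $z=\sqrt H/(1+\gamma)$. Its hypotheses hold for small $\lambda$, because $z\to\infty$ and $za/\sigma_v=O(1/H)$. Since $z\sigma_v\ge(1+\gamma)p$, we get
$$\Pr_x[L_v(x)<-(1+\gamma)p]\ge\lambda^{1/(2+2\gamma)}.$$
But $h_v\ge-p$ everywhere. Therefore $\rho_v\ge\gamma^2p^2\lambda^{1/(2+2\gamma)}$. By (9) and Markov's inequality, such vertices form a fraction
$$O\big(\lambda^{1/2-1/(2+2\gamma)}\big)=o(H^{-2}).$$

Call a vertex *typical* if it is not heavy and (12) fails. Together with (11), this shows that all but an $O(H^{-2})$ fraction of the vertices are typical.

**Step 5: Sampling from the clouds leaves a large imbalance.** For a typical vertex,
$$\|h_v\|^2=\sigma_v^2+\rho_v\le\frac{(1+\gamma)^4p^2}{H}+\rho_v,\qquad\mathbb EL_v^4\le3\sigma_v^4+k\tau^2\sigma_v^2=O(H^{-2}).$$
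We also have $h_v^4\le16L_v^4+4(h_v-L_v)^2$ pointwise. Indeed, either $|h_v|\le2|L_v|$, or $h_v^4\le h_v^2\le4(h_v-L_v)^2$.

For the other vertices, use $|h_v|\le1$. Averaging over $v$, and using (9) and Jensen's inequality,
$$\mathbb E_{\rm vertex}U\le\frac{(1+\gamma)^4p^2}{H}+O(H^{-2}),\qquad\mathbb E_{\rm vertex}U^2\le\mathbb E_{v,x}h_v(x)^4=O(H^{-2}).$$
With (8) and $p/(1-p)=1/(k-1)$, this yields
$$\mathbb E_{\rm vertex}Y\le\frac{1+\varepsilon/2}{(k-1)H}+O(H^{-2}),\qquad\mathbb E_{\rm vertex}Y^2=O(H^{-2}).$$

For every $Y\le1$, we have $\sqrt{1-Y}\ge1-Y/2-Y^2/2$. To check this, put $\omega=\sqrt{1-Y}$; the difference of the two sides is $\omega(\omega-1)^2(\omega+2)/2\ge0$.

Apply Lemma 1 with weights $1/n$, together with the lower bound in (5). Keeping only the vertex tests,
$$\begin{aligned}I&\ge(1-\eta)\sqrt{\frac{2p(1-p)}{\pi n}}\;\mathbb E_{\rm vertex}\sqrt{1-Y}-\frac1n\\&\ge\frac2k\,\beta_0(\lambda)\left(1-\frac{1+\varepsilon/2}{2(k-1)H}-O(H^{-2})\right).\end{aligned}$$
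By (7), this proves (2) for small $\lambda$. The bound on $\mathcal L$ follows from Proposition 1. ∎

### A.4 Proof of Theorem 2

**The value of the relaxation.** Let $e_c$, for $c\in\mathbb Z_k$, be the unit vectors of a regular simplex centered at the origin. A partition $b$ gives the feasible solution $u_{x,s}=e_{b(x)-s}$.

Write $P_c=Q(b^{-1}(c))$. For every $s$,
$$\Big\|\sum_xQ(x)u_{x,s}\Big\|^2=\frac1{1-p}\sum_c(P_c-p)P_c\le\frac1{1-p}\sum_c(P_c-p)_+.$$
The last sum has mean $\beta(b)$ under $\nu$. So the value of (3) is at most $\theta\lambda$.

For the computed solution, put
$$\kappa_s(Q)=\Big\|\sum_xQ(x)u_{x,s}\Big\|^2,\qquad\bar\kappa(Q)=\frac1k\sum_s\kappa_s(Q).$$
Then $\mathbb E_\nu\bar\kappa\le\theta\lambda+\lambda^2$. If the model is perfect, the accuracy chosen in Algorithm 1 gives $\bar\kappa(Q)\le\lambda^2$ for every $Q$.

**The rounding.** Fix $Q$ and $s$, and write $\kappa=\kappa_s(Q)$. Given $g$, Lemma 1 applies to $F=Q(b^{-1}(s))$, with weights $Q(x)\le\lambda$ and biases $h_{x,s}$. Let $D,U,Y$ be as in that lemma, and put
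$$D_0=\frac pT\sum_xQ(x)Z_{x,s}\sim N\big(0,\ p^2\kappa/T^2\big).$$

If token $x$ is truncated, then for $q\in\{1,2\}$,
$$|Z_{x,s}|^q\le\sum_{s'}|Z_{x,s'}|^q\,\mathbf 1\{|Z_{x,s'}|>T\}.$$
We have $e^{-T^2/2}=\sqrt\lambda\,H^{-2}$. The Gaussian tail estimates
$$\mathbb E|G|\mathbf 1\{|G|>T\}\le e^{-T^2/2},\qquad\mathbb EG^2\mathbf 1\{|G|>T\}=O(Te^{-T^2/2}),$$
together with Jensen's inequality, give
$$\mathbb E|D-D_0|\le\sqrt\lambda\,H^{-2},\qquad\mathbb E(D-D_0)^2=O(\sqrt\lambda),\qquad\mathbb EU=\frac{p^2}{T^2}-O(\sqrt\lambda).$$
Also, $\mathbb EU^2\le3p^4/T^4$. The symmetry $g\mapsto-g$ gives $\mathbb ED=0$. Consequently,
$$\mathbb EY=\frac1{(k-1)H}-O(H^{-2}\ln H),\qquad\sqrt{\mathbb EY^2}=O\big(H^{-1}+\sqrt\kappa\big).\tag{13}$$

Set $a=\sqrt{\lambda p(1-p)}$ and $\xi=H^{-1/4}$. By Lemma 1 and the properties of $\Psi$,
$$\mathbb E|F-p|\le\lambda+\sqrt\lambda\,H^{-2}+\mathbb E\,\Psi\big(D_0,a\sqrt{1-Y}\big).$$
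In (5), use the quadratic bound when $Y\le\xi$ and the linear bound otherwise. Since $\sqrt{1-Y}\le1-Y/2$, the last expectation is at most
$$\sqrt{\frac2\pi}\,a\Big(1-\frac{\mathbb EY}2\Big)+\frac{\mathbb ED_0^2}{\sqrt{2\pi}\,a\sqrt{1-\xi}}+\mathbb E\big[|D_0|\mathbf 1\{Y>\xi\}\big].$$

The middle term is at most
$$\sqrt{\frac2\pi}\,a\cdot\frac{\kappa/\lambda}{2(k-1)H}\,\big(1+O(\xi)\big).$$
By Cauchy–Schwarz and (13), the last term is at most
$$\frac{\sqrt{\mathbb ED_0^2\;\mathbb EY^2}}{\xi}=O\big(\sqrt\kappa\,H^{-5/4}+\kappa\big)=O\big(\sqrt\lambda\,(1+\kappa/\lambda)H^{-5/4}\big).$$

Now use (6), sum over $s$ and divide by two. The miss probability in context $Q$ is at most
$$\beta_0(\lambda)\left(1-\frac{1-\bar\kappa(Q)/\lambda}{2(k-1)H}+O\Big(\big(1+\bar\kappa(Q)/\lambda\big)H^{-5/4}\Big)\right).$$
The implied constant depends only on $k$. The bounds on $\bar\kappa$ give both claims about $\beta$. Proposition 1 gives $\alpha=p$ and $\delta=0$. ∎

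### A.5 Proof of Corollary 1

The upper bound is Theorem 2 with $\theta=0$.

For the lower bound, fix $\varepsilon>0$ and a small $\lambda$. Let $x_0$ be the lower bound on $\mathcal L$ in Theorem 1. Suppose a design algorithm guarantees $\alpha\le p$ and $\beta+\delta\le x<x_0$ on perfect models. Choose a rational $x_1\in(x,x_0)$.

Run the algorithm and compute $M=\frac12\sum_s\operatorname{disc}(A_s)$. On a YES instance, Proposition 1 gives $\mathbb EM\le x$. By Markov's inequality, $M<x_1$ with probability at least $1-x/x_1$. On a NO instance, (2) gives $M\ge x_0$ always. Repeating the test a constant number of times puts an NP-hard problem in $\mathsf{RP}$. ∎

### A.6 Proof of Theorem 3

The UGC [18] states that for every $\varepsilon_0>0$ there is an $N$ for which the following problem is NP-hard. The input is a bipartite graph with a permutation $\pi_{uv}$ of $[N]$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The task is to distinguish instances where a $1-\varepsilon_0$ fraction of the edges can be satisfied from instances where at most an $\varepsilon_0$ fraction can.

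For $f:\mathbb Z_k^N\to[0,1]$, define the low-degree influences
$$\operatorname{Inf}_i^{\le q}(f)=\sum_{\Gamma\ni i,\ |\Gamma|\le q}\|f_\Gamma\|^2.$$
They are convex in $f$, and their sum over $i$ is at most $q$.

**Fact 3 ([19]; see [16, Theorem 2.5]).** Let $\mu$ be a pairwise independent distribution on $\mathbb Z_k^t$ with uniform marginals and full support. For every $\varepsilon'>0$ there are $q$ and $\tau'>0$ with the following property. Let $x^1,\dots,x^t$ be the rows of a matrix with independent columns of law $\mu$. If $f_1,\dots,f_t$ take values in $[0,1]$ and $\operatorname{Inf}_i^{\le q}(f_j)<\tau'$ for all $i,j$, then
$$\Big|\mathbb E\prod_jf_j(x^j)-\prod_j\mathbb Ef_j\Big|\le\varepsilon'.$$

**Lemma 2.** *Assume the UGC. For every multiple $t\ge3$ of $k$ and every $\zeta\in(0,1)$, it is NP-hard to distinguish between the following cases for a $(1/t)$-model.*

- *YES: Some partition has $\beta(b)\le(1-p)/t+\zeta$.*
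- *NO: For every $A$, the law of $tQ(A)$ under $\nu$ is within TV distance $\zeta$ of $\mathrm{Bin}(t,P)$, for some random $P\in[0,1]$.*

*Proof.* We may take $\zeta$ rational. Let $\mu_0$ be the following distribution on $\mathbb Z_k^t$. With probability $1/t$, choose a uniform constant vector. Otherwise, choose a uniform vector among those containing each symbol $t/k$ times. Two entries agree with probability
$$\frac1t+\Big(1-\frac1t\Big)\frac{t/k-1}{t-1}=\frac1k.$$
By symmetry among the symbols, $\mu_0$ is pairwise independent with uniform marginals. Let $\mu$ mix $\mu_0$ with the uniform distribution, giving the latter weight $\zeta/4$. Take $q$ and $\tau'$ from Fact 3 with $\varepsilon'=2^{-t}\zeta/4$.

Give each pair $(v,x)$, with $v$ a right vertex and $x\in\mathbb Z_k^N$, a cloud of $\lceil4t^2/\zeta\rceil$ tokens. Generate a context as follows.

1. Choose a left vertex $u$ with probability proportional to its degree, and $t$ independent uniform neighbors $v_1,\dots,v_t$.
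2. Draw rows $x^1,\dots,x^t$ as in Fact 3.
3. For each $j$, draw a token from the cloud of $(v_j,x^j\circ\pi_{uv_j})$. Given these clouds, condition on the tokens being distinct.
4. Let $Q$ be uniform on the $t$ tokens.

In the YES case, put the cloud of $(v,x)$ in class $x_{\ell(v)}$. With probability at least $1-t\varepsilon_0$, all $t$ edges are satisfied. The classes of the tokens then form column $\ell(u)$ of the matrix, which has law $\mu$. Hence
$$\beta(b)\le t\varepsilon_0+\zeta/4+(1-p)/t.$$

In the NO case, fix $A$. Drop the conditioning on distinctness, at a cost of at most $\zeta/4$ in TV distance. Let $F_v(x)$ be the fraction of the cloud of $(v,x)$ in $A$, and put
$$f_u(x)=\mathbb E_{v\sim u}F_v(x\circ\pi_{uv}).$$
Given $u$ and the matrix, the $t$ membership indicators are independent, with means $f_u(x^j)$.

Suppose all influences $\operatorname{Inf}_i^{\le q}(f_u)$ are below $\tau'$. Apply Fact 3 to each of the $2^t$ membership patterns, using the functions $f_u$ and $1-f_u$. Given $u$, the number of tokens in $A$ is then within TV distance $\zeta/4$ of $\mathrm{Bin}(t,\mathbb Ef_u)$.

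Label every other left vertex by a coordinate of influence at least $\tau'$. Give each right vertex $v$ the label $i$ with probability at least $\operatorname{Inf}_i^{\le q}(F_v)/q$. By convexity, a random edge at such a left vertex is satisfied with probability at least $\tau'/q$. These left vertices therefore have total probability at most $q\varepsilon_0/\tau'$.

Choosing $\varepsilon_0\le\min\{\zeta/(4t),\ \zeta\tau'/(4q)\}$ proves both cases. ∎

**Part (a).** Apply Lemma 2 with a small $\zeta\le\varepsilon/(2k)$, and define
$$\psi(y)=\mathbb E\big(p-\mathrm{Bin}(t,y)/t\big)_+.$$
This is the Bernstein polynomial of a convex, nonincreasing, 1-Lipschitz function, so it has these three properties too.

In the NO case, let $P_s$ be the mixing variable for $A_s$. If $\alpha\le p$, then $\frac1k\sum_s\mathbb EP_s\le p+\zeta$, where the expectation includes $W$. By (1) and Jensen's inequality,
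$$\beta+\delta\ge\sum_s\mathbb E\psi(P_s)-k\zeta\ge k\psi(p)-2k\zeta\ge\beta_{\rm CC}(t)-\varepsilon.$$

**Part (b).** Let $t$ be the least multiple of $k$ with $t\ge1/\lambda$. For every $y\in[0,1]$,
$$\mathbb E\Big|\frac{\mathrm{Bin}(t,y)}t-p\Big|\ge\frac2k\,\beta_0(\lambda)\big(1-O(\sqrt\lambda)\big).$$
If $|y-p|\ge\sqrt\lambda$, this follows from Jensen's inequality. Otherwise it follows from Lemma 1 and (5). So in the NO case of Lemma 2 with $\zeta=\lambda^2$, every set has $\operatorname{disc}(A)\ge\frac2k\beta_0(\lambda)(1-O(\sqrt\lambda))$.

Given a SAT formula, build this model and the model of Theorem 1 with accuracy $\varepsilon/2$, on disjoint vocabularies. Combine them with prior weights $\theta'$ and $1-\theta'$ respectively, where $\theta'$ is a rational number in $[\theta/(1+3\lambda),\ \theta/(1+2\lambda)]$.

In the YES case, the combined partition satisfies
$$\beta(b)\le\theta'\big((1-p)\lambda+\lambda^2\big)\le\theta\lambda(1-p).$$
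In the NO case, for small $\lambda$, every set satisfies
$$\begin{aligned}\operatorname{disc}(A)&\ge\frac2k\,\beta_0(\lambda)\left(1-\frac{(1-\theta')(1+\varepsilon/2)}{2(k-1)H}-O(\sqrt\lambda)\right)\\&\ge\frac2k\,\beta_0(\lambda)\left(1-\frac{1-\theta+\varepsilon}{2(k-1)H}\right).\end{aligned}$$
Proposition 1 turns this into the stated bound on $\mathcal L$. ∎
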